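# Kendall's tau of slice means: exact rates and a critical tail index for matrix elliptical sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix elliptical sliced inverse regression (MESIR) guards against heavy tails by replacing the covariance matrix of the slice means with their Kendall's tau matrix. We ask how much protection this gives and what it costs. For smooth inverse regression curves that are monotone in some direction, we find the exact convergence rate in terms of the sample size $n$, the number of slices $H$ and the tail index $\nu$. For generic row scatter and enough columns, some choice of $H$ gives root-$n$ consistency if and only if $\nu\ge3/2$, and every such choice has $H=O(n^{1/4})$. The best earlier bound is $n^{-1/3}$ and assumes two moments. Standardizing the slice means first removes both restrictions. We also obtain the limiting distribution, whose variance involves a Hilbert transform of the curve. In normal single-index models, the Kendall step loses no efficiency exactly when the inverse regression index has a semicircle law.

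## 1. Introduction

Matrix-valued predictors are common in imaging and longitudinal studies, and their entries often have heavy tails. For a predictor $X\in\mathbb R^{p\times q}$ and a response $Y$, sufficient dimension reduction looks for $B_1\in\mathbb R^{p\times d_1}$ and $B_2\in\mathbb R^{q\times d_2}$ such that

$$Y\perp\!\!\!\perp X\mid B_1^\top XB_2. \tag{1}$$

Sliced inverse regression (SIR; Li, 1991) sorts the sample by $Y$, averages the predictors within $H$ slices, and extracts the leading eigenvectors of the covariance matrix of these averages. Li et al. (2010) and Ding and Cook (2015) adapted it to (1).

The asymptotic behaviour of SIR is well understood. Duan and Li (1991) derived its limiting distribution. Hsing and Carroll (1992) and Zhu and Ng (1995) showed that it remains root-$n$ consistent with as few as two observations per slice. In contrast, Li and Zhu (2007) found that sliced average variance estimation has a bias that depends on the slice size.

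For heavy-tailed vectors, Chen et al. (2022) replaced the covariance matrix of the slice means by their Kendall's tau matrix. Guo et al. (2026) developed the matrix version, MESIR, using the matrix Kendall's tau of He et al. (2025) and a calibrated scatter estimator. Under second moments, their Corollary 1 bounds the error of the row subspace by

$$O_p\big(p^{3/2}q^{1/2}H^{-1}+pH^{1/2}n^{-1/2}\big). \tag{2}$$

In fixed dimensions this is at best $n^{-1/3}$. They also observed that MESIR beats its covariance counterpart for $t_2$ and Cauchy predictors, which their theory excludes, and loses to it for normal predictors. Other robust methods use conditional Kendall's tau operators (Solea et al., 2026).

The slice means in MESIR are still ordinary averages. How heavy a tail can be absorbed by normalizing only their differences? To our knowledge, neither a lower bound nor a limiting distribution is available for estimators of this type.

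Our contributions are threefold. First, we replace (2) by a three-term rate and prove a matching lower bound whenever that rate is slower than $n^{-1/2}$. This identifies the critical tail index $3/2$ and the critical slice number $n^{1/4}$. Second, we show that both restrictions come from the order of two steps in the algorithm. Third, we derive the limiting distribution, with explicit bias and variance, and compare it with that of SIR.

### 1.1. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. The orthogonal projection onto $\operatorname{Span}(B)$ is $P_B$, and $\mathcal D(B)=\|P_B-P_{B_1}\|_2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $n$. We put $\iota(D)=D/\|D\|^2$ and $\delta(u)=\min(u,1-u)$.

## 2. Methodology

### 2.1. Preliminaries

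Let $X=M+\Sigma^{1/2}Z\Omega^{1/2}$, where $\operatorname{vec}(Z)$ is spherically distributed and almost surely nonzero. The matrices $\Sigma$ and $\Omega$ are positive definite, with traces $p$ and $q$. All estimators below are location invariant, so we take $M=0$. Assume (1) with $1\le d_1<p$. We treat the row mode; transposition gives the column mode.

Let $Y$ have a continuous distribution function $F_Y$, and put

$$U=F_Y(Y),\qquad m(u)=E(X\mid U=u),\qquad \varepsilon=X-m(U).$$

The conditional mean $m(u)$ can exist even when $E(X)$ does not. Let $\Gamma$ and $\Gamma_0$ be orthonormal bases of $\operatorname{Span}(\Sigma B_1)$ and its orthogonal complement, and write $\Sigma_{00}=\Gamma_0^\top\Sigma\Gamma_0$.

Split $Z=Z_1+Z_2$, where $Z_1$ is the projection onto $\mathcal L=\{\Sigma^{1/2}B_1CB_2^\top\Omega^{1/2}:C\in\mathbb R^{d_1\times d_2}\}$. Given $(Z_1,Y)$, the part $Z_2$ is spherical in $\mathcal L^\perp$. Let $\tau(u)$ be the variance of any of its coordinates given $U=u$. Since $\Gamma_0^\top\Sigma^{1/2}$ annihilates $\mathcal L$, the matrix $\Gamma_0^\top\varepsilon$ is symmetrically distributed given $U$, and for every $p\times q$ matrix $A$,

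$$\Gamma_0^\top m(u)=0,\qquad E\{\Gamma_0^\top\varepsilon\,\langle\varepsilon,A\rangle\mid U=u\}=\tau(u)\,\Gamma_0^\top\Sigma A\Omega. \tag{3}$$

We call the model *aligned* if $\operatorname{Span}(B_1)$ is invariant under $\Sigma$, or equivalently if $\Gamma_0^\top\Sigma\Gamma=0$. A generic pair $(\Sigma,B_1)$ is not aligned.

### 2.2. The estimators

Divide $n=Hl$ independent observations, sorted by $Y$, into $H$ slices of size $l$, with means $\hat M_1,\dots,\hat M_H$. Omitting an immaterial factor $p$, the inverse-regression Kendall's tau matrix is

$$\hat K=\frac1{H(H-1)}\sum_{s\ne t}\frac{(\hat M_s-\hat M_t)(\hat M_s-\hat M_t)^\top}{\|\hat M_s-\hat M_t\|^2},$$

with $0/0=0$. Its population version $K$ is the integral of the same kernel at $m(u)-m(v)$ over $(0,1)^2$. We put $\Lambda=\Gamma^\top K\Gamma$.

MESIR returns $\hat B_1=\hat\Sigma^{-1}\hat\Gamma$. Here $\hat\Gamma$ holds the leading $d_1$ eigenvectors of $\hat K$, and $\hat\Sigma$ is the calibrated marginal Kendall's tau matrix. We use only one property of $\hat\Sigma$ (Guo et al., 2026, Proposition 3). If the eigenvalues of $\Sigma$ and $\Omega$ are bounded away from zero and infinity and $p=o(n^{1/2})$, then, without moment conditions,

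$$\|\hat\Sigma-\Sigma\|_2=O_p(pn^{-1/2}). \tag{4}$$

We also study the *standardized* estimator $\tilde B_1=\hat\Sigma^{-1/2}\tilde\Gamma$, where $\tilde\Gamma$ is computed like $\hat\Gamma$ from the matrices $\hat\Sigma^{-1/2}\hat M_s$. This order of steps is that of Li (1991) and, with an uncalibrated scatter estimator, of Chen et al. (2022).

## 3. Theoretical Analysis

The dimensions and the law of $(X,Y)$ are fixed, except in Proposition 2. Fix a tail index $\nu\in[1,\infty]$ and put $a=1/\nu$. The letters $c$ and $C$ denote positive constants.

*Assumption 1.* $H\to\infty$ and $l/\log n\to\infty$.

*Assumption 2.* The curve $m$ is twice continuously differentiable on $(0,1)$, and the columns of the differences $m(u)-m(v)$ span $\operatorname{Span}(\Gamma)$. For some $\kappa\ge1$ and some $A_0$ with $\|A_0\|=1$,

$$\langle A_0,m'(u)\rangle\ge c\{1+a\,\delta(u)^{-1-a}\},\qquad \|m'(u)\|+\|m''(u)\|\le C\delta(u)^{-\kappa}.$$

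If $a>0$, then also $\|m(u)\|\le C\delta(u)^{-a}$.

*Assumption 3.* The covariance of $X$ given $U=u$ is continuous in $u$, and for some $r\in(2,3]$,

$$\tau(u)\ge c\,\delta(u)^{-2a},\qquad E(\|\varepsilon\|^r\mid U=u)\le C\delta(u)^{-ar}.$$

Assumption 2 makes the curve monotone in one direction and makes $\Lambda$ positive definite. Assumption 3 allows the noise to grow with the curve at extreme responses. For $\nu\le2$, these assumptions imply that $E\|X\|^s$ is finite exactly when $s<\nu$. The normal linear model satisfies them with $\nu=\infty$, since $m$ is then a multiple of the normal quantile function. The next result gives examples for every finite $\nu\ge1$.

**Proposition 1.** *Let $\operatorname{vec}(Z)$ be standard multivariate $t_\nu$, with $d_1=1$ and $\nu+d_2>2$. Normalize so that $B_1^\top\Sigma B_1=1$ and $B_2^\top\Omega B_2=I$, and put $T=B_1^\top XB_2$. Let $Y$ be a strictly increasing function of $\operatorname{sgn}(T_1)\|T\|+\sigma\epsilon$, where $\epsilon$ is an independent standard normal variable. If $\sigma>0$, or if $\sigma=0$ and $d_2=1$, then Assumptions 2 and 3 hold.*

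For $d_2=1$ this is the transformed linear model. For $d_2\ge2$ it includes Cauchy predictors.

The convergence rate involves a tail term $\alpha_n$ and a bias term $\beta_n$:

$$\alpha_n=\frac{\theta_l}{H},\qquad \theta_l=\frac{(\sum_{i\le l}i^{-2a})^{1/2}}{\sum_{i\le l}i^{-a}},\qquad \beta_n=\min\Big\{\frac{H^2}{n},\Big(\frac Hn\Big)^{1/2}\Big\}.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) We have $\mathcal D(\hat B_1)=O_p(n^{-1/2}+\alpha_n+\beta_n)$.*

*(ii) Suppose that the model is not aligned and that $q\ge4\lambda_{\max}(\Omega)$. If $n^{1/2}(\alpha_n+\beta_n)\to\infty$, then for some $c>0$,*

$$\liminf\,\operatorname{pr}\{\mathcal D(\hat B_1)\ge c(\alpha_n+\beta_n)\}>0.$$

*(iii) We have $\mathcal D(\tilde B_1)=O_p(n^{-1/2}+\alpha_n)$. In an aligned model the same bound holds for $\hat B_1$.*

The tail term comes from the two extreme slices. The bias comes from neighbouring slices, whose means are about $1/H$ apart and carry noise of size $l^{-1/2}$. Heavy tails therefore call for many slices, and the bias calls for few.

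**Corollary 1.** *Suppose that Assumptions 2 and 3 hold, the model is not aligned, and $q\ge4\lambda_{\max}(\Omega)$. Among sequences satisfying Assumption 1, MESIR attains the following rates for exactly the stated $H$. When $\nu<3/2$, no faster rate is possible.*

| Tail index | Rate | Number of slices |
|---|---|---|
| $\nu>2$ | $n^{-1/2}$ | $H\lesssim n^{1/4}$ |
| $\nu=2$ | $n^{-1/2}$ | $\log n\lesssim H\lesssim n^{1/4}$ |
| $3/2\le\nu<2$ | $n^{-1/2}$ | $n^{1-\nu/2}\lesssim H\lesssim n^{1/4}$ |
| $1<\nu<3/2$ | $n^{-(2\nu-1)/(2\nu+1)}$ | $H\asymp n^{1/(2\nu+1)}$ |
| $\nu=1$ | $n^{-1/3}(\log n)^{-2/3}$ | $H\asymp(n/\log n)^{1/3}$ |

The bound (2) is minimized at $H\asymp n^{1/3}$. By Theorem 1(ii), that choice does produce an error of order $n^{-1/3}$, even for normal predictors, although fewer slices would give $n^{-1/2}$. The bias cannot appear in the simulations of Guo et al. (2026), which use $\Sigma=I_p$ and are therefore aligned. Since $\alpha_n\le1/H$, the standardized estimator with $H\asymp n^{1/2}$ is root-$n$ consistent for every $\nu\ge1$.

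We next give the limiting distribution. Define

$$h(u)=2\lim_{\eta\downarrow0}\int_{|v-u|>\eta}\frac{m(u)-m(v)}{\|m(u)-m(v)\|^2}\,dv,$$

$$b=\frac{2\pi^2}3\,\Gamma_0^\top\Sigma\int_0^1\tau\Big(\frac{qI_p}{\|m'\|^2}-\frac{2m'\Omega m'^\top}{\|m'\|^4}\Big)du\;\Gamma .$$

Lemma 2 shows that the Hilbert transform $h$ exists. Define the coordinate matrix $\hat\Theta$ by $\operatorname{Span}(\hat\Gamma)=\operatorname{Span}(\Gamma+\Gamma_0\hat\Theta)$.

**Theorem 2.** *Under Assumptions 1–3, if $H=O(n^{1/4})$ and $\alpha_n=o(n^{-1/2})$, then*

$$\hat\Theta=\frac{H^2}n\,b\Lambda^{-1}+\frac1n\sum_{i=1}^n\Gamma_0^\top X_i\,h(U_i)^\top\Gamma\Lambda^{-1}+o_p(n^{-1/2}). \tag{5}$$

*Hence $n^{1/2}\operatorname{vec}(\hat\Theta-H^2b\Lambda^{-1}/n)$ converges in distribution to $N(0,V\otimes\Sigma_{00})$, where*

$$V=\Lambda^{-1}\Gamma^\top\Big(\int_0^1\tau\,h\Omega h^\top du\Big)\Gamma\Lambda^{-1}.$$

*The coordinate matrix of $\operatorname{Span}(\Sigma\hat B_1)$ is $\hat\Theta-\Gamma_0^\top(\hat\Sigma-\Sigma)\Sigma^{-1}\Gamma+o_p(n^{-1/2})$.*

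The conditions on $H$ can be met whenever $\nu>3/2$. The variance is finite because $h$ decays at extreme responses, up to a logarithm, as fast as the noise grows.

The upper bound extends to diverging dimensions.

**Proposition 2.** *Let $p$ and $q$ vary with $n$, with $p=o(n^{1/2})$ and $pq=o(l)$. Let the eigenvalues of $\Sigma$, $\Omega$ and $\Lambda$ be bounded away from zero and infinity. Suppose that Assumptions 1 and 2 hold and that $(pq)^{-1/2}\varepsilon$ satisfies the moment bound in Assumption 3, with constants free of $n$. Then*

$$\mathcal D(\hat B_1)=O_p\{pn^{-1/2}+(pq)^{1/2}(n^{-1/2}+\alpha_n)+pqH^2/n\}.$$

For $p\asymp q$ and $\nu>2$, the choice $H\asymp(n/p^2)^{1/4}$ gives the rate $(p^2/n)^{1/2}$. The best value of (2) is $(p^4/n)^{1/3}$.

## 4. Efficiency Comparisons

To isolate the effect of the Kendall step, we compare $\hat\Gamma$ with the leading eigenspace of the sample covariance matrix of the slice means. If $E\|X\|^4<\infty$ and $H=o(n^{1/2})$, that eigenspace satisfies (5) with $(b,h,\Lambda)$ replaced by $(0,m,\Lambda_0)$, where $\Lambda_0=\Gamma^\top(\int mm^\top)\Gamma$; see Section B.5. Let $V_0$ be the corresponding version of $V$.

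Write $\varrho(u,v,w)$ for the radius of the circle through $m(u)$, $m(v)$ and $m(w)$, with $\varrho=\infty$ for collinear points.

**Theorem 3.** *Let $Z$ have independent standard normal entries, let $\Omega=I_q$, and suppose that Assumptions 2 and 3 hold. Then $V-V_0$ is positive semidefinite, and*

$$\operatorname{tr}(\Lambda V\Lambda)=\frac{4\pi^2}3\int_0^1\frac{du}{\|m'(u)\|^2}+\frac23\iiint\frac{du\,dv\,dw}{\varrho(u,v,w)^2}. \tag{6}$$

*If $d_1=d_2=1$, write $m(u)=\mu(u)A$ with $\|A\|=1$, and let $f$ be the density of $\mu(U)$. Then*

$$\frac V{V_0}=\operatorname{var}\{\mu(U)\}\cdot\frac{4\pi^2}3\int f^3, \tag{7}$$

*and this ratio equals one if and only if $f$ is a semicircle density.*

The triple integral in (6) is the Menger curvature of the law of $m(U)$. The symmetrization behind it is due to Melnikov (1995), and Tolsa and Verdera (2006) give the exact identity for planar measures. The factor $(4\pi^2/3)\int f^3$ is Voiculescu's (1993) free Fisher information, and the fact that (7) is at least one is his free Cramér–Rao inequality. What is new here is that these quantities govern the variance of MESIR.

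Both extremes of (7) occur. Let $T$ be the standardized index, and give $U$ the conditional density $1+\gamma(u)\operatorname{sgn}(T)$, where $|\gamma|\le1$ and $\int\gamma=0$. Then $\mu\propto\gamma$. If $\gamma$ is the semicircle quantile function on $[-1,1]$, the ratio is one. If $\gamma(u)=\{\eta(2u-1)+(2u-1)^3\}/2$, it diverges as $\eta\downarrow0$.

Heavy tails can reverse the comparison.

**Proposition 3.** *Let $\operatorname{vec}(X)$ be standard multivariate $t_\nu$ with $\nu>3/2$, and let $Y$ be a strictly increasing function of $X_{11}$. With $\mathrm B$ the beta function,*

$$V=\frac4{3(\nu-1)}\Big\{1+\pi^2\frac{\mathrm B(1/2,3\nu/2)}{\mathrm B(1/2,\nu/2)^3}\Big\}.$$

*If $\nu>4$, then $V_0=(\nu-2)/(\nu-4)$.*

At $\nu=5$, $8$ and $9$, the pairs $(V,V_0)$ are approximately $(1.66,3)$, $(1.46,1.5)$ and $(1.43,1.4)$. At $\nu=2$, where $X$ has infinite variance, $V\approx3.09$.

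## 5. Conclusion and Future Work

Normalizing the differences of slice means permits root-$n$ estimation down to tail index $3/2$, and generically no further. The obstacle is a bias that limits the number of slices, and standardizing first removes it. Our lower bounds therefore concern MESIR itself, not the estimation problem. They are proved in fixed dimensions. Curves that revisit a point, a bounded number of slices, and infinite conditional variances, as in the Cauchy single-index model, remain to be studied.

## Appendix A. Technical Lemmas

Assumptions 1–3 are in force. Represent the order statistics $U_{(i)}$ as normalized sums of exponential variables, with $U_{(0)}=0$. By the strong law and Bernstein's inequality, the following holds with probability arbitrarily close to one when $n$ and the constants are large:

$$\delta(U_{(i)})\asymp\frac{\min(i,n+1-i)}n,\qquad |n(U_{(k)}-U_{(i)})-(k-i)|\lesssim\{(k-i)\log n\}^{1/2}\quad(k-i\ge l). \tag{A1}$$

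In this appendix we condition on an arbitrary sequence of configurations satisfying (A1). The resulting $O_p$ and $o_p$ statements then also hold unconditionally.

Write $\hat M_s=\bar m_s+e_s$, where $\bar m_s$ is the average of $m(U_{(i)})$ over slice $s$. The $e_s$ are independent and centred. Put

$$\Delta_{st}=\bar m_s-\bar m_t,\quad \sigma_s=(E\|e_s\|^r)^{1/r},\quad u_s=\frac{s-1/2}H,\quad \delta_s=\delta(u_s),\quad \rho=\frac H{l^{1/2}}.$$

Then $\beta_n=\min(\rho,\rho^2)/H$ and $\rho^2/H^3=1/n$. If $a>0$, call slices $1$ and $H$ *extreme* and the others *regular*. If $a=0$, all slices are regular.

**Lemma 1.** *If $s$ is regular and $t\ne s$, then $\sigma_s\lesssim\delta_s^{-a}l^{-1/2}$ and $\|\Delta_{st}\|\gtrsim\delta_s^{-a}|s-t|/H$, so that $\sigma_s/\|\Delta_{st}\|\lesssim\rho/|s-t|$. If $s$ is extreme and $t\ne s$, then $\sigma_s\lesssim\theta_l\zeta$ and $|\langle A_0,\Delta_{st}\rangle|\asymp\|\Delta_{st}\|\asymp\zeta$, where $\zeta=l^{-1}\sum_{i\le l}(i/n)^{-a}$.*

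*Proof.* The Marcinkiewicz–Zygmund and Minkowski inequalities give $\sigma_s\lesssim l^{-1}\{\sum\delta(U_{(i)})^{-2a}\}^{1/2}$, with the sum over slice $s$. Together with (A1), this bounds $\sigma_s$.

Let $\mu_0=\langle A_0,m\rangle$. Within distance $\delta(u)$ of $u$ we have $\delta\le2\delta(u)$. For $a>0$, Assumption 2 therefore gives

$$|\mu_0(u)-\mu_0(v)|\gtrsim\delta(u)^{-a}\min\{1,|u-v|/\delta(u)\}\ge\delta(u)^{-a}|u-v|.$$

The outer inequality also holds for $a=0$. Apply this with $u=U_{(i)}$ and $v=U_{(i+(t-s)l)}$, for which $|u-v|\asymp|s-t|/H$. The increments have a common sign, so averaging over slice $s$ gives the lower bounds. For extreme $s$ we use that the minimum is bounded below. Finally, $\|\bar m_t\|\lesssim\zeta$ for all $t$ when $a>0$. ∎

**Lemma 2.** *For regular $s$, let $h_s=2(H-1)^{-1}\sum\iota(\Delta_{st})$, summed over regular $t$ with $|t-s|>\rho$. Then $\|h_s\|\lesssim\delta_s^a\log(1/\delta_s)$, and $h_{\lceil uH\rceil}\to h(u)$ for each $u\in(0,1)$. The truncated integrals defining $h$ are bounded by $C\delta(u)^a\log\{1/\delta(u)\}$ and converge locally uniformly.*

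*Proof.* Put $\epsilon_n=(\log n/l)^{1/2}$, $v_s=m'(U_{(sl)})$ and $\eta_s=c_0\delta_s^\kappa$, with $c_0\le1/4$. Then $\|v_s\|\gtrsim\delta_s^{-a}$. For $1\le|j|\le\eta_sH$, slice $s-j$ is regular, and Taylor's theorem and (A1) give

$$\|\Delta_{s,s-j}-jv_s/H\|\le\xi_j\|jv_s/H\|,\qquad \xi_j=C(\epsilon_n|j|^{-1/2}+\delta_s^{-\kappa}|j|/H). \tag{A2}$$

Choose $c_0$ so that $\xi_j\le1/2$ for large $n$. The term $\iota(jv_s/H)$ is odd in $j$, and $\|\iota(D)-\iota(D')\|=\|D-D'\|/(\|D\|\|D'\|)$. For $\eta\le\eta_s$, the terms with $|j|\le\eta H$ thus contribute to $h_s$ at most

$$C\delta_s^a\sum_{1\le j\le\eta H}\xi_j/j\lesssim\delta_s^a(\epsilon_n+\delta_s^{-\kappa}\eta).$$

By Lemma 1, the other terms contribute at most $C\delta_s^a\log(1/\eta)$. Taking $\eta=\eta_s$ proves the bound. The same argument with integrals in place of sums, and $\epsilon_n=0$, proves the claims about $h$.

For fixed $u$ and $\eta$, the sum over $|j|>\eta H$ tends to the truncated integral by bounded convergence, since $\rho/H\to0$. Letting $\eta\downarrow0$ gives $h_{\lceil uH\rceil}\to h(u)$. ∎

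The block $\Gamma_0^\top\hat K\Gamma$ has kernel $k(D)=\Gamma_0^\top DD^\top\Gamma/\|D\|^2$. This kernel is even, scale invariant, bounded by one and smooth away from zero. If $\Gamma_0^\top D=0$ and $D\neq0$, the first two Taylor terms of $k(D+w)$ are

$$k_1(D,w)=\Gamma_0^\top w\,\iota(D)^\top\Gamma,\qquad k_2(D,w)=\Gamma_0^\top\Big(\frac{ww^\top}{\|D\|^2}-\frac{2\langle D,w\rangle wD^\top}{\|D\|^4}\Big)\Gamma.$$

Let $x=\|w\|/\|D\|$. Treating $x\le1/2$ and $x>1/2$ separately, we obtain for $k=k(D+w)$

$$\|k\|\lesssim\min(1,x),\qquad\|k-k_1\|\lesssim\min(x,x^2),\qquad\|k-k_1-k_2\|\lesssim\min(x^2,x^3). \tag{A3}$$

Let $W_u$ be a centred normal matrix with twice the covariance of $X$ given $U=u$. Define $\psi_u(x)=Ek\{xm'(u)+W_u\}$ and $\psi=\int_0^1\psi_u\,du$.

**Lemma 3.** *The functions $\psi_u$ and $\psi$ are continuous, $\|\psi_u(x)\|\lesssim\min(1,x^{-2})$ uniformly in $u$, and $x^2\psi(x)\to3b/\pi^2$ as $|x|\to\infty$. If the model is not aligned and $q\ge4\lambda_{\max}(\Omega)$, then $\operatorname{tr}\{Q\psi(x)\}\gtrsim\min(1,x^{-2})$, where $Q=\Gamma^\top\Sigma\Gamma_0\Sigma_{00}^{-1}$.*

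*Proof.* Continuity holds because $\Gamma_0^\top W_u\ne0$ almost surely. The bound follows from (A3) and $E\|W_u\|^2\lesssim\|m'(u)\|^2$. By (A3) again, $x^2\psi_u(x)\to Ek_2\{m'(u),W_u\}$, which we evaluate using (3).

For the last claim, $Q\Gamma_0^\top\Sigma\Gamma$ is nonzero and positive semidefinite, and $qI-2\Gamma^\top m'\Omega m'^\top\Gamma/\|m'\|^2$ is positive definite. Hence $\operatorname{tr}(Qb)>0$. It remains to show that $\operatorname{tr}\{Q\psi_u(x)\}>0$ for every $u$ and finite $x$.

Let $P=\Gamma\Gamma^\top$ and $g=\Sigma\Gamma_0\Sigma_{00}^{-1}\Gamma_0^\top W_u$. By (3), $W_u-g$ is uncorrelated with $g$, and so independent of it. Condition on $d=xm'(u)+W_u-g$, which satisfies $Pd=d$. We must show that

$$J=E\operatorname{tr}\{Qk(d+g)\}=E\frac{\langle Pg,d+g\rangle}{\|d+g\|^2}>0.$$

This is clear if $d=0$, so let $d\ne0$. The covariance operator of $g$ is $\mathcal C=\Omega\otimes\Sigma'$, where $\Sigma'$ is positive semidefinite and $P\Sigma'P\ne0$. For $\lambda\ge0$ put

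$$\mathcal A=(I+\lambda\mathcal C)^{-1},\quad\mathcal T=\mathcal C\mathcal A,\quad\mathcal V=P\mathcal TP,\quad\phi=\lambda\langle d,\mathcal Ad\rangle/2.$$

Weighting the law of $g$ by $\exp(-\lambda\|d+g\|^2/2)$ gives total mass $(\det\mathcal A)^{1/2}e^{-\phi}$ and the normalized law $N(-\lambda\mathcal Td,\mathcal T)$. Since $2/y=\int_0^\infty e^{-\lambda y/2}d\lambda$,

$$2J=\int_0^\infty(\det\mathcal A)^{1/2}e^{-\phi}\{\operatorname{tr}\mathcal V-\lambda\langle d,\mathcal V(I-\lambda\mathcal V)d\rangle\}\,d\lambda.$$

Let $\omega_1\ge\dots\ge\omega_q$ be the eigenvalues of $\Omega$. In the corresponding basis, $\mathcal T$ is block diagonal with blocks $\mathcal T_j=\omega_j\Sigma'(I+\lambda\omega_j\Sigma')^{-1}$. These satisfy $(\omega_j/\omega_1)\mathcal T_1\preceq\mathcal T_j\preceq\mathcal T_1$. As $\sum\omega_j=q\ge4\omega_1$, we get

$$\operatorname{tr}\mathcal T\ge4\|\mathcal T\|_2,\qquad \operatorname{tr}\mathcal V\ge4\|\mathcal V\|_2>0.$$

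Also $I-\lambda\mathcal V\succeq0$ and $\lambda\langle d,(I-\lambda\mathcal V)d\rangle=2\phi$. The expression in braces is therefore at least $(1-\phi/2)\operatorname{tr}\mathcal V$.

Differentiation in $\lambda$ gives

$$\phi'=\langle d,\mathcal A^2d\rangle/2>0,\quad \phi''\ge-2\|\mathcal T\|_2\phi',\quad(\log\det\mathcal A)'=-\operatorname{tr}\mathcal T,\quad\mathcal T'=-\mathcal T^2.$$

Thus $\chi=(\det\mathcal A)^{1/2}\operatorname{tr}\mathcal V/\phi'$ is positive and nonincreasing. The integrand for $2J$ is at least $\chi(\phi e^{-\phi})'+\chi\phi'\phi e^{-\phi}/2$. Integration by parts shows that the first term has a nonnegative integral over every interval $[0,L]$. The second term is positive for $\lambda>0$, so $J>0$. ∎

**Lemma 4.** *We have $\hat K\to K$ in probability, and*

$$\Gamma_0^\top\hat K\Gamma=\{b_n+o(\beta_n)\}+G_n+T_n+R_n+o_p(n^{-1/2}+\alpha_n),$$

*where*

$$b_n=\frac1H\sum_{j\ne0}\psi(j/\rho),\qquad G_n=\frac1n\sum_i\Gamma_0^\top X_ih(U_i)^\top\Gamma=O_p(n^{-1/2}),\qquad E\|R_n\|^2\lesssim\frac{\min(1,\rho^{r-2})}n.$$

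*If $a=0$, then $T_n=0$. Otherwise $T_n$ is symmetrically distributed, with $L^2$ and $L^r$ norms of exact order $\alpha_n$. In an aligned model the term in braces is absent.*

*Proof.* For each $u$, $E\|\hat M_{\lceil uH\rceil}-m(u)\|\to0$. Since $\|m(u)-m(v)\|\gtrsim|u-v|$, bounded convergence gives $E\|\hat K-K\|\to0$. Now write $k_{st}=k(\Delta_{st}+e_s-e_t)$.

*Step 1: extreme slices.* Let $s$ be extreme and $t$ regular, and put $x_s=\|e_s\|/\|\Delta_{st}\|$ and $x_t=\|e_t\|/\|\Delta_{st}\|$. By (A3) and Lemma 1,

$$E\|k_{st}-k_1(\Delta_{st},e_s)\|\lesssim E(x_s^2+x_t)\lesssim\theta_l^2+\rho/|s-t|.$$

Also $E\|k_{1H}\|\lesssim\theta_l$, and $\theta_l\to0$ because $a\le1$. The pairs involving an extreme slice thus contribute

$$T_n=\frac1H\sum_{s\in\{1,H\}}\Gamma_0^\top e_s\bar h_s^\top\Gamma,\qquad\bar h_s=\frac2{H-1}\sum_{t\text{ regular}}\iota(\Delta_{st}),$$

with error $O_p\{\theta_l^2/H+(\theta_l+\rho\log H)/H^2\}=o_p(\alpha_n+n^{-1/2})$.

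For fixed extreme $s$, the numbers $\langle A_0,\Delta_{st}\rangle$ have a common sign, so Lemma 1 gives $\|\bar h_s\|\asymp1/\zeta$. Hence the $L^r$ norm of $T_n$ is $O(\alpha_n)$. By (3) and Assumption 3,

$$E\|\Gamma_0^\top e_1\bar h_1^\top\Gamma\|^2=l^{-2}\sum_{i\le l}\tau(U_{(i)})\operatorname{tr}(\Sigma_{00})\operatorname{tr}(\bar h_1\Omega\bar h_1^\top)\gtrsim\theta_l^2.$$

This gives the matching lower bound. The symmetry of $T_n$ follows from that of $\Gamma_0^\top\varepsilon$.

*Step 2: the linear term.* For regular $s$ and $t$, write

$$k_{st}=1(|s-t|>\rho)\,k_1(\Delta_{st},e_s-e_t)+z_{st}.$$

The first terms contribute $L_n=H^{-1}\sum_s\Gamma_0^\top e_sh_s^\top\Gamma$, where we set $h_s=0$ for extreme $s$. We have

$$nE\|L_n-G_n\|^2\lesssim\frac1n\sum_i\delta(U_{(i)})^{-2a}\|h_{\lceil i/l\rceil}-h(U_{(i)})\|^2.$$

Write the right side as an integral over $u$, with $i=\lceil un\rceil$. By Lemma 2 and (A1), the integrand tends to zero and is at most $C\log^2\{C/\delta(u)\}$. Hence $L_n=G_n+o_p(n^{-1/2})$. The same domination gives $E\|G_n\|^2\lesssim1/n$.

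*Step 3: fluctuation of the remainder.* Since $\min(x,x^2)\le x^{r/2}$, Lemma 1 and (A3) bound the $L^2$ norm of $z_{st}$ by $C\min(1,\rho/|s-t|)^{r/2}$. Terms with disjoint indices are independent. For $R_n=\{H(H-1)\}^{-1}\sum(z_{st}-Ez_{st})$, it follows from $r>2$ that

$$E\|R_n\|^2\lesssim H^{-3}\Big\{\sum_{j\ge1}\min(1,\rho/j)^{r/2}\Big\}^2\lesssim\frac{\min(\rho^2,\rho^r)}{H^3}=\frac{\min(1,\rho^{r-2})}n.$$

*Step 4: mean of the remainder.* We have $Ez_{st}=Ek_{st}$. By (A3), $\|Ek_{s,s-j}\|\lesssim\min(1,\rho^2/j^2)$ for regular pairs. Fix $u$ and $L\ge1$, and let $s=\lceil uH\rceil$. We claim that

$$Ek_{s,s-j}-\psi_u(j/\rho)=o\{\min(1,\rho^2/j^2)\} \tag{A4}$$

uniformly over $1\le|j|\le L\max(1,\rho)$.

Take any sequence of such $j$, and pass to a subsequence along which $x_n=j/\rho$ converges in $[-\infty,\infty]$. Since $j/H\to0$, (A2) gives $l^{1/2}\Delta_{s,s-j}=x_n\{m'(u)+o(1)\}$. By Lyapunov's theorem, $l^{1/2}(e_s-e_{s-j})$ converges in distribution to $W_u$. Its covariance converges and its $r$th moment is bounded. If $x_n$ has a finite limit, (A4) follows because $k$ is bounded and almost surely continuous at the limit. Otherwise the last bound in (A3) shows that $x_n^2Ek_{s,s-j}$ and $x_n^2\psi_u(x_n)$ both tend to $Ek_2\{m'(u),W_u\}$. This proves (A4).

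Now $\sum_{j\ne0}\min(1,\rho^2/j^2)\asymp\min(\rho,\rho^2)$, and the indices $|j|>L\max(1,\rho)$ carry a fraction $O(1/L)$ of this sum. Sum (A4) over $j$, let $L\to\infty$, and apply dominated convergence in $u$. The mean contribution of the regular pairs is then $b_n+o(\beta_n)$.

In an aligned model, the reflection $O=2\Gamma\Gamma^\top-I$ commutes with $\Sigma$ and fixes $B_1$. Hence $(OX,Y)$ has the law of $(X,Y)$. Since $k(OD)=-k(D)$, every $Ek_{st}$ is zero. ∎

**Lemma 5.** *With $x_s=m(u_s)$,*

$$\int_0^1\tau\|h\|^2=\frac{4\pi^2}3\int_0^1\frac{\tau}{\|m'\|^2}+\lim_{H\to\infty}\frac4{H^3}\sum_{s,t,t'\ \mathrm{distinct}}\tau(u_s)\langle\iota(x_s-x_t),\iota(x_s-x_{t'})\rangle.$$

*Proof.* The proof of Lemma 2 applies to $h_s^\circ=2H^{-1}\sum_{t\ne s}\iota(x_s-x_t)$, with $\epsilon_n=0$. Since $\tau\lesssim\delta^{-2a}$, dominated convergence gives $H^{-1}\sum_s\tau(u_s)\|h_s^\circ\|^2\to\int\tau\|h\|^2$.

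Expand the square. The diagonal terms are $4H^{-1}\sum_s\sum_{j\ne0}\tau(u_s)/(H\|x_s-x_{s-j}\|)^2$. Each summand is $O(j^{-2})$, and tends to $\tau(u)/\{j\|m'(u)\|\}^2$ when $s=\lceil uH\rceil$. The result follows from $\sum_{j\ne0}j^{-2}=\pi^2/3$. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Proposition 1

Let $S=\operatorname{sgn}(T_1)\|T\|$. Increasing transformations do not change $U$, so take $Y=S+\sigma\epsilon$. By sphericity, $E(X\mid S)=SA$ for a fixed $A\neq0$.

The density of $S$ is proportional to $|s|^{d_2-1}(\nu+s^2)^{-(\nu+d_2)/2}$. Hence the density of $Y$ satisfies $f_Y(y)\asymp(1+|y|)^{-\nu-1}$, and $f_Y'$ is bounded. For $y=F_Y^{-1}(u)$ this gives

$$1+|y|\asymp\delta(u)^{-a},\qquad dy/du\asymp\delta(u)^{-1-a},\qquad|d^2y/du^2|\lesssim\delta(u)^{-3-3a}.$$

If $\sigma>0$, the conditional density of $S-y$ at $z$ is at most $C(1+|z|)^{\nu+1}e^{-z^2/(2\sigma^2)}$. Its moments are therefore bounded uniformly in $y$, and its variance is bounded below. The first two derivatives of $E(S\mid Y=y)$ are $\sigma^{-2}$ times this variance and $\sigma^{-4}$ times the third cumulant. If $\sigma=0$, then $E(S\mid Y=y)=y$. Assumption 2 follows in both cases.

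Given $T$, the remaining coordinates of $Z$ are multivariate $t_{\nu+d_2}$ with squared scale $(\nu+S^2)/(\nu+d_2)$. Thus $\tau(u)=E(\nu+S^2\mid U=u)/(\nu+d_2-2)\asymp\delta(u)^{-2a}$, and the moment bound holds for $2<r<\min(3,\nu+d_2)$. Continuity follows by dominated convergence. ∎

### B.2. Proof of Theorem 1 and Corollary 1

Index the blocks of $\hat K$ by $1$ for $\Gamma$ and $0$ for $\Gamma_0$. Since $\hat K\to\Gamma\Lambda\Gamma^\top$, the matrix $\hat\Theta$ exists with probability tending to one and is $o_p(1)$. Invariance of $\operatorname{Span}(\hat\Gamma)$ under $\hat K$ reads

$$\hat K_{01}+\hat K_{00}\hat\Theta=\hat\Theta(\hat K_{11}+\hat K_{10}\hat\Theta).$$

As $\hat K_{00}=o_p(1)$ and $\hat K_{11}\to\Lambda$,

$$\hat\Theta=\hat K_{01}\Lambda^{-1}+o_p(1)\|\hat K_{01}\|. \tag{B1}$$

By (4), $\Sigma\hat\Sigma^{-1}=I-(\hat\Sigma-\Sigma)\Sigma^{-1}+O_p(n^{-1})$. The coordinate matrix of $\operatorname{Span}(\Sigma\hat B_1)$ is therefore

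$$\hat\Theta-\Gamma_0^\top(\hat\Sigma-\Sigma)\Sigma^{-1}\Gamma+o_p(n^{-1/2}). \tag{B2}$$

Since $\Sigma$ is fixed and invertible, the norm of (B2) is comparable to $\mathcal D(\hat B_1)$. Lemma 3 gives $\|b_n\|\lesssim\beta_n$, so Lemma 4 proves (i) and the aligned case of (iii).

For (ii), Lemma 3 gives $\|b_n\|\gtrsim\operatorname{tr}(Qb_n)\gtrsim\beta_n$. If $a=0$, then $\alpha_n=o(n^{-1/2})$, and this suffices. If $a>0$, Lemma 4 and the Paley–Zygmund inequality show that $\|T_n\|\gtrsim\alpha_n$ with probability bounded below. Moreover, $T_n$ is symmetric and

$$\max(\|b_n+T_n\|,\|b_n-T_n\|)\ge\max(\|b_n\|,\|T_n\|).$$

Hence $\|b_n+T_n\|\gtrsim\alpha_n+\beta_n$ with probability bounded below. All other terms in Lemma 4, (B1) and (B2) are $o_p(\alpha_n+\beta_n)$, which proves (ii).

For $\tilde B_1$, the predictor $\Sigma^{-1/2}X$ follows an aligned model satisfying the same assumptions. The map $J\mapsto JDD^\top J^\top/\|JD\|^2$ is Lipschitz near $J=I$, uniformly in $D\ne0$. Using $\hat\Sigma^{-1/2}$ in place of $\Sigma^{-1/2}$ thus changes the Kendall's tau matrix by $O_p(n^{-1/2})$. Transforming back adds an error of the same order. This proves (iii).

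Applying (i) and (ii) along subsequences shows that, for any $r_n\gtrsim n^{-1/2}$, we have $\mathcal D(\hat B_1)=O_p(r_n)$ if and only if $\alpha_n+\beta_n\lesssim r_n$. Since $H\to\infty$, the condition $\beta_n\lesssim n^{-1/2}$ is equivalent to $H\lesssim n^{1/4}$. In the four cases $\nu>2$, $\nu=2$, $1<\nu<2$ and $\nu=1$, the order of $\alpha_n$ is respectively

$$(nH)^{-1/2},\qquad\{\log l/(nH)\}^{1/2},\qquad n^{a-1}H^{-a},\qquad(H\log l)^{-1}.$$

Comparison with $n^{-1/2}$ gives the first three rows of the table. Balancing $\alpha_n$ against $\beta_n$ gives the last two. ∎

### B.3. Proof of Theorem 2

Here $\rho=(H^3/n)^{1/2}\to0$, so $R_n=o_p(n^{-1/2})$. Also $T_n=o_p(n^{-1/2})$ and $\beta_n=O(n^{-1/2})$. By Lemma 3,

$$b_n=\frac{\rho^2}H\sum_{j\ne0}j^{-2}\Big\{\frac{3b}{\pi^2}+o(1)\Big\}=\frac{H^2}n\{b+o(1)\}.$$

Lemma 4 and (B1) now give (5). Its summands are independent, identically distributed and centred. Their variance is finite because $\tau\|h\|^2\lesssim\log^2(1/\delta)$, and (3) gives their covariance. The central limit theorem and (B2) complete the proof. ∎

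### B.4. Proof of Proposition 2

The constants in (A3) and in the upper bounds of Lemmas 1, 2 and 4 do not depend on the dimensions. The bound on $h_s$ holds for any truncation level. Each $\sigma_s$ now gains a factor $(pq)^{1/2}$, so replace $\rho$ by $(pq)^{1/2}\rho$.

The first bound in (A3) shows that the extreme pairs contribute $O_p\{(pq)^{1/2}(\alpha_n+n^{-1/2})\}$. The terms $L_n$ and $R_n$ have second moments $O(pq/n)$. The first bound in Step 4 shows that the mean is $O(pqH^2/n)$.

Since $pq=o(l)$, the proof that $\|\hat K-K\|\to0$ is unchanged. Thus (B1) holds, and (4) contributes $O_p(pn^{-1/2})$. ∎

### B.5. Proofs for Section 4

*The covariance counterpart.* If $E\|X\|^4<\infty$, then $m\in L^4$ and $\tau\in L^2$. We claim that $n^{-1}\sum_i\|\bar m_{\lceil i/l\rceil}-m(U_{(i)})\|^4\to0$ in probability. For functions continuous on $[0,1]$ this holds because the slices shrink. It extends to $L^4$ by density and Markov's inequality, since slice averaging contracts the empirical $L^4$ norm.

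Also $H^{-1}\sum_s\|e_s\|^2=O_p(1/l)$, and the grand mean is $O_p(n^{-1/2})$. The covariance matrix of the slice means therefore converges to $\int mm^\top$. By the Cauchy–Schwarz inequality applied to the conditional variance, its off-diagonal block is

$$n^{-1}\sum_i\Gamma_0^\top X_im(U_i)^\top\Gamma+o_p(n^{-1/2})+O_p(H/n).$$

The argument for (B1) gives the stated expansion.

*Proof of Theorem 3.* Here $\tau=1$, $a=0$ and $V_0=\Lambda_0^{-1}$. Symmetrizing the truncated integrals in $(u,v)$ and using Lemma 2 gives $\int hm^\top=K$. It follows that

$$V-V_0=\int_0^1DD^\top du\succeq0,\qquad D=\Lambda^{-1}\Gamma^\top h-\Lambda_0^{-1}\Gamma^\top m.$$

Next, $\operatorname{tr}(\Lambda V\Lambda)=\int\|h\|^2$. By the cosine rule and Heron's formula, the sum of $\langle\iota(x-y),\iota(x-z)\rangle$ over the three cyclic orders of $(x,y,z)$ is $1/(2\varrho^2)$. The last term of Lemma 5 is therefore the limit of $(2/3)H^{-3}\sum\varrho(u_s,u_t,u_{t'})^{-2}$.

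To pass to the integral, let $\eta$ be the diameter of $\{u,v,w\}$. The longest chord has length at least $c\eta$, so $\varrho^{-1}\lesssim1/\eta$. If $\eta\le c_0\delta(u)^\kappa$, every chord makes an angle $O\{\delta(u)^{-\kappa}\eta\}$ with the tangent at $u$. The sine rule then gives

$$\varrho^{-1}\lesssim\min\{\eta^{-1},\delta(u)^{-\kappa}\}.$$

The normalized sum over $t$ and $t'$ thus converges for each $u$ and is $O\{\log(1/\delta_s)\}$. Dominated convergence proves (6).

If $d_1=d_2=1$, then $\Lambda=1$, the curve is straight, and $\int\mu'^{-2}du=\int f^3$. This gives (7). Rescale $\mu(U)$ to have variance one, and let $f_0(x)=(4-x^2)_+^{1/2}/(2\pi)$. Then $\int f_0^3=3/(4\pi^2)$, and

$$\int f^3-\int f_0^3\ge3\int f_0^2(f-f_0)\ge\frac3{4\pi^2}\int(4-x^2)(f-f_0)=0.$$

By strict convexity, equality holds exactly when $f=f_0$. ∎

*Proof of Proposition 3.* The assumptions hold by Proposition 1. Here $\mu(U)=X_{11}$ has the $t_\nu$ density $f$, and $\tau=(\nu+\mu^2)/(\nu-1)$. In Lemma 5, the cyclic sum over each triple is the second divided difference of $\tau$ as a function of $\mu$, which equals $1/(\nu-1)$. Hence

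$$V=\frac4{3(\nu-1)}\Big\{1+\pi^2\int(\nu+x^2)f(x)^3dx\Big\},$$

and the integral equals $\mathrm B(1/2,3\nu/2)/\mathrm B(1/2,\nu/2)^3$. Finally, $V_0=E(\tau\mu^2)/(E\mu^2)^2$, and the second and fourth moments of $t_\nu$ give $(\nu-2)/(\nu-4)$. ∎
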